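\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Learning Negative Mixtures of Gaussians:\\
One Factor of the Dimension per Negative Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{negative mixture} is a probability density written as a linear
combination of densities in which some weights are negative. We study negative
mixtures of $k$ Gaussians in $\R^d$ with a known common covariance, and show
that the cost of learning them is governed by the \emph{number} $\ell$ of
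negative weights, whatever their size. (i) We prove a Cauchy--Schwarz inequality
for signed measures with $\ell$ negative atoms, whose constants depend neither
on the weights nor on the positions of the atoms. (ii) We deduce that every such
mixture can be learned to total variation error $\eps$ in time
$(2d(\ell+1))^{O(\ell+1)}\,\mathrm{poly}(k/\eps)$, with no assumption on the
means or the weights. To our knowledge, polynomial time was known only for
$\ell=0$. (iii) For bounded means, $d^{\ell+1}\log d$ samples suffice, up to
factors independent of $d$, and a statistical query lower bound matches the
exponent $\ell+1$. When $\ell$ is unrestricted, a polynomial-time learner would
solve worst-case lattice problems in quantum polynomial time.
\end{abstract}

\section{Introduction}

A \emph{finite mixture} is a density $w_1f_1+\dots+w_kf_k$ whose weights are
probabilities. The same expression can be a density when some $w_i$ are
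negative, and it is then called a \emph{negative} (or signed, or subtractive)
mixture. Subtraction lets a model remove mass from a region, and it arises when
a kernel expansion is squared~\cite{RC21,Loconte}. It also destroys the latent
variable, since an observation no longer comes from one component. The weights
need not even be bounded. The density proportional to $\sinh^2(hx)e^{-x^2/2}$
combines three Gaussians of unit variance, only one of them with a negative
weight, and its weights grow like $h^{-2}$ as $h\to0$.

Rabusseau and Denis~\cite{RD14} showed that negative mixtures occur naturally in
spectral learning, and asked how to fit them. They extended the tensor power
method of~\cite{AGHKT} to complex tensors. This recovers a negative mixture of
spherical Gaussians from its exact moments of order at most three, provided the
means are linearly independent. Their work raises a more general question: does
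a model that is easy to learn remain so when negative weights are allowed?

For positive mixtures of $k$ Gaussians with identity covariance, density
estimation is now known to be easy without any condition on the means.
Diakonikolas and Kane gave a quasi-polynomial algorithm~\cite{DK20}. Building on
Li and Liu~\cite{LL22}, they then gave a polynomial one for means in a ball of
radius $O(\sqrt{\log k})$~\cite{DK24}, and Do and Dao recently removed this
restriction~\cite{DD26}. The polynomial algorithms compress moment tensors of
logarithmic order one index at a time. A direction $q$ may be discarded when
$\sum_iw_iq(\mu_i)^2$ is small, because the Cauchy--Schwarz inequality then
makes every sum $\sum_iw_iq(\mu_i)g(\mu_i)$ small. One negative weight is enough
to invalidate this step.

In this paper we determine the price of negative weights for this model. Let
$f=\sum_{i=1}^kw_i\mathcal N(\mu_i,I)$ be a probability density on $\R^d$ with
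at most $\ell$ negative weights. We show that $f$ can be learned to $L^1$ error
$\eps$ with
\[
(2d(\ell+1))^{O(\ell+1)}\,(k/\eps)^{O(1)}
\]
samples and operations (Theorem~\ref{thm:main}). The means may be arbitrarily
close or far apart, and the weights arbitrarily large or small. If the means lie
in a ball of radius $\rho\ge1$, the number of samples drops to
$d^{\ell+1}\log(2d)\,(2k\rho)^{O(\ell+1)}\eps^{-O(1)}$
(Theorem~\ref{thm:samples}). For every fixed $\ell$, efficient statistical query
algorithms need the accuracy of $d^{\ell+1-o(1)}$ samples, already for
$k=2\ell+2$ and $\rho=1$ (Theorem~\ref{thm:sq}). In this sense each negative
weight costs exactly one factor of $d$. Under a standard lattice assumption, no
algorithm is polynomial for all $\ell$ (Theorem~\ref{thm:clwe}).

The closest result we know with signed weights concerns regression. The
preprint~\cite{ReLU} learns ReLU networks with a fixed number of negative output
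weights in polynomial time, assuming unit hidden directions and total absolute
weight at most one. Here neither the means nor the weights are bounded, and much
of the work consists in doing without such bounds. Our setting is incomparable
with that of~\cite{RD14}, where the variances may differ. With a common
covariance, a mean with negative weight must lie in the convex hull of the
others, so linear independence always fails.

Our main tool replaces the Cauchy--Schwarz inequality. The polynomial
$\prod_{w_i<0}|\mu-\mu_i|^2$ has degree at most $2\ell$ and turns the signed
mixing measure into a positive one. Such \emph{definitizing polynomials} are
classical in the theory of forms with finitely many negative
squares~\cite{BCM88}. This one is unknown to the learner, but it suffices to
test against all monomials of degree at most $2\ell$, and an interpolation
argument then divides it out again. The same inequality shows that huge weights
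must cancel on every smooth test function.

Several other ingredients are borrowed. Sequential compression of moments comes
from~\cite{LL22,DK24}, and we carry it out in tensor-train
format~\cite{Oseledets}. Splitting an observation into independent views is data
fission~\cite{fission}, used for mixtures in~\cite{DD26}. Refining rough centers
by denoising at decreasing noise levels is an idea of~\cite{GKL24}. The final
fit uses the iteration of Cohen and Peng for Lewis weights~\cite{CP15}.

Section~\ref{sec:prel} fixes the notation. The inequality is proved in
Section~\ref{sec:def} and is used in Section~\ref{sec:tt} to compress the
moments near a given center. Section~\ref{sec:learn} contains the learning
algorithm and Section~\ref{sec:lower} the lower bounds. Three technical lemmas
are proved in the appendix.

\section{Preliminaries}\label{sec:prel}

\subsection{Negative mixtures of Gaussians}

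Let $\phi_t$ be the density of $\mathcal N(0,tI)$, let $\phi=\phi_1$, and let
$Z$ denote a standard Gaussian vector. We write $|\cdot|$ for Euclidean and
Hilbert norms and $B(c,R)$ for closed balls. For a signed measure
$\nu=\sum_iw_i\delta_{\mu_i}$ and a function $g$ of the variable $\mu$, we put
$\nu(g)=\sum_iw_ig(\mu_i)$, and $g\nu$ is the measure with weights
$w_ig(\mu_i)$. For $0\le\ell\le k$, let $\M(d,k,\ell)$ be the set of probability
densities $f=\nu*\phi$ on $\R^d$ where $\nu$ has at most $k$ atoms, of which at
most $\ell$ have a negative weight. Any known common covariance reduces to this
case by a linear change of variables.

A learner receives $d,k,\ell,\eps$ and independent samples from $f$. We count
real operations. Arithmetic, elementary functions, and uniform and Gaussian
draws have unit cost, and singular value decompositions have polynomial cost.
Every step of our algorithms uses fresh samples.

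Throughout, $\Lambda$ denotes a quantity of the form
\[
\Lambda=(2d(\ell+1))^{C(\ell+1)},
\]
where the absolute constant $C$ may change from one occurrence to the next. The
constants in $O(\cdot)$ are absolute too. Since $R^{2j}\le j!\,e^{R^2}$, we have
$R^{O(\ell)}\le\Lambda e^{R^2}$ for $R\ge1$.

\subsection{Smooth test functions and independent views}

For a smooth function $g$ with values in $\R$ or in a Hilbert space, let
\[
\|g\|_S=\max_{|\beta|\le2\ell}\ \sup_{\mu\in S}|\partial^\beta g(\mu)|
\qquad\text{and}\qquad\|g\|=\|g\|_{\R^d},
\]
where $|\beta|$ is the degree of the multi-index $\beta$. By the Leibniz rule,
$\|gg'\|\le4^\ell\|g\|\,\|g'\|_{\mathrm{supp}\,g}$, which we use without
mention. Define the \emph{window} $\Gamma(\mu)=\exp(-|\mu|^2/(12d))$. The
following facts are proved in Appendix~\ref{app:calc}.

\begin{lemma}\label{lem:calc}
\begin{enumerate}
\item[(a)] If $g(\mu)=\E F(\mu+\sqrt sZ)$, where $s\ge1$ and $F$ has polynomial
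growth, then
$|\partial^\beta g(\mu)|\le\sqrt{\beta!}\,(\E|F(\mu+\sqrt sZ)|^2)^{1/2}$.
\item[(b)] If $g$ is entire and $|g|\le A$ on the complex ball of radius $R+1$
about $0$, then $\|g\|_{B(0,R)}\le\Lambda A$.
\item[(c)] Let $A\ge1$. At a point where $g>0$ and
$|\partial^\beta g|\le A^{|\beta|}g$ for all $|\beta|\le2\ell$, we have
$|\partial^\beta(1/g)|\le\Lambda A^{2\ell}/g$ for all $|\beta|\le2\ell$.
\item[(d)] For any $\mu_1,\dots,\mu_k$ there are smooth functions $\chi_i$
supported in $B(\mu_i,1)$ such that $\|\chi_i\|\le\Lambda$ and
$\sum_i\chi_i(\mu_j)=1$ for every $j$.
\item[(e)] For $s\in\{2,3\}$ and $|\beta|\le2\ell$ there is an explicit function
$\Gamma_{s,\beta}$, bounded by $\Lambda$, such that
$\E\,\Gamma_{s,\beta}(\mu+\sqrt sZ)=\mu^\beta\Gamma(\mu)$ for all $\mu$.
\end{enumerate}
\end{lemma}

Given an observation $x$, draw independent standard Gaussians $Z_1,\dots,Z_m$
with average $\bar Z$, and form the $m$ \emph{views}
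$y^{(j)}=x+\sqrt m(Z_j-\bar Z)$. If $x\sim\mathcal N(\mu,I)$, a covariance
computation shows that the views are independent with law $\mathcal N(\mu,mI)$.
Expectations are linear in the density of $x$. Hence, for $x\sim\nu*\phi$ and
functions $F_j$ of polynomial growth,
\begin{equation}\label{eq:views}
\E\prod_{j=1}^mF_j(y^{(j)})=\nu\Big(\prod_{j=1}^m\E F_j(\mu+\sqrt mZ)\Big),
\end{equation}
whatever the signs of the weights.

\subsection{Moments and Hermite expansions}

The tensors $\mu^{\otimes j}/\sqrt{j!}$, $j\ge0$, are collected in the
square-summable array
$\kappa(\mu)=(\mu^\alpha/\sqrt{\alpha!})_{\alpha\in\N^d}$. Let $\kappa^{>n}$ be
its part of degree greater than $n$. For complex $\mu$ we have
$|\kappa(\mu)|^2=e^{|\mu|^2}$ and $|\kappa^{>n}(\mu)|^2\le2^{-n}e^{2|\mu|^2}$.
So for $R\ge1$, Lemma~\ref{lem:calc}(b) gives
\begin{equation}\label{eq:kappa}
\|\kappa\|_{B(0,R)}\le\Lambda e^{O(R^2)},\qquad
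\|\kappa^{>n}\|_{B(0,R)}\le2^{-n/2}\Lambda e^{O(R^2)}.
\end{equation}
Let $(h_\alpha)$ be the Hermite polynomials, orthonormal in $L^2(\phi)$. Their
generating function yields
\begin{align}
\phi(x-\mu)&=\phi(x)\sum_\alpha\kappa_\alpha(\mu)h_\alpha(x),\label{eq:herm1}\\
\sqrt{\phi(x-\mu)}&=e^{-|\mu|^2/8}\sqrt{\phi(x)}
\sum_\alpha2^{-|\alpha|}\kappa_\alpha(\mu)h_\alpha(x).\label{eq:herm2}
\end{align}
By~\eqref{eq:herm1}, $K_\alpha(y)=3^{|\alpha|/2}h_\alpha(y/\sqrt3)$ has mean
$\kappa_\alpha(\mu)$ when $y\sim\mathcal N(\mu,3I)$. We also use Gaussian
hypercontractivity: the $L^8(\phi)$ norm of a polynomial of degree at most $n$
is at most $7^{n/2}$ times its $L^2(\phi)$ norm. A space of arrays is
\emph{graded} if it is the sum of its homogeneous parts.

\section{Negative mixtures and definitization}\label{sec:def}

\subsection{A Cauchy--Schwarz inequality for signed measures}

For a polynomial $r$, let $|r|_1$ be the sum of the absolute values of its
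coefficients. This norm is submultiplicative. The next lemma is a form of Kergin
interpolation~\cite{Kergin}. Its constants do not depend on the nodes, which may
collide or go to infinity.

\begin{lemma}\label{lem:div}
Let $R\ge1$ and let $\mathcal Z\subset\R^d$ have at most $\ell$ points. There is
a polynomial $Q\ge0$ of degree at most $2\ell$, vanishing on $\mathcal Z$, with
$|Q|_1\le\Lambda R^{O(\ell)}$ and the following property. For every smooth real
function $g$ supported in $B(0,R)$, some polynomial $r$ of degree at most
$2\ell$ satisfies
\[
|r|_1\le\Lambda R^{O(\ell)}\|g\|\qquad\text{and}\qquad
|g-r|\le\Lambda R^{O(\ell)}\|g\|\,Q\quad\text{on }\R^d.
\]
\end{lemma}

\begin{proof}
Call $z\in\mathcal Z$ near if $|z|\le R+1$, and far otherwise. Let $Q=Q_0Q_1$,
where
\[
Q_0(\mu)=\prod_{z\text{ near}}|\mu-z|^2,\qquad
Q_1(\mu)=\prod_{z\text{ far}}\frac{|\mu-z|^2}{|z|^2}.
\]
Each factor has norm at most $9dR^2$, which bounds $|Q|_1$. On $B(0,R)$, each
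factor of $Q_1$ is at least $(R+1)^{-2}$, and its partial derivatives are at
most twice its value because $|\mu-z|\ge1$. Thus
$|\partial^\beta Q_1|\le(2\ell)^{|\beta|}Q_1$ there. By Lemma~\ref{lem:calc}(c),
the function $G=g/Q_1$, extended by zero, satisfies
$\|G\|\le\Lambda R^{O(\ell)}\|g\|$.

List the near points, each one twice, as $x_1,\dots,x_{2s}$. We have
\[
G(\mu)=G(x_1)+\sum_{a=1}^d(\mu-x_1)_aG_a(\mu),\qquad
G_a(\mu)=\int_0^1\partial_aG(x_1+t(\mu-x_1))\,dt.
\]
The derivatives of $G_a$ of order $j$ are bounded by those of $G$ of order
$j+1$. Expand each $G_a$ in the same way at $x_2$, and so on. After $2s$ steps,
\[
G(\mu)=\sum_{j<2s}\sum_{a\in[d]^j}G_a(x_{j+1})\prod_{i\le j}(\mu-x_i)_{a_i}
+\sum_{a\in[d]^{2s}}G_a(\mu)\prod_{i\le2s}(\mu-x_i)_{a_i},
\]
and every $G_a$ is bounded by $\|G\|$. The first sum is a polynomial $r_0$ of
degree at most $2s$ with $|r_0|_1\le\Lambda R^{O(\ell)}\|G\|$. The second is at
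most $d^s\|G\|Q_0$ in absolute value. Take $r=r_0Q_1$.
\end{proof}

For a real function $q$ on $\R^d$, define
$[q]_\nu=\max_{|\beta|\le2\ell}|\nu(\mu^\beta q)|$.

\begin{theorem}\label{thm:cs}
Let $\nu$ be a finitely supported signed measure with at most $\ell$ negative
weights, and let $R\ge1$. For every real function $q$ and every smooth real $g$
supported in $B(0,R)$,
\[
|\nu(qg)|\le\Lambda R^{O(\ell)}\,\|g\|
\Big([q]_\nu+\sqrt{[1]_\nu\,[q^2]_\nu}\Big).
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:div} to the set of negative atoms. First,
$|\nu(qr)|\le|r|_1[q]_\nu$. Next, both $Q$ and $g-r$ vanish at the negative
atoms. So $Q\nu$ is a positive measure, and
\[
|\nu(q(g-r))|\le\Lambda R^{O(\ell)}\|g\|\,\nu(Q|q|)
\le\Lambda R^{O(\ell)}\|g\|\sqrt{\nu(Q)\,\nu(Qq^2)}.
\]
Finally, $\nu(Q)\le|Q|_1[1]_\nu$ and $\nu(Qq^2)\le|Q|_1[q^2]_\nu$.
\end{proof}

\subsection{Large weights must cancel}

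From now on $f=\nu*\phi\in\M(d,k,\ell)$. The measure $\Gamma\nu$ has the same
signs as $\nu$. By Lemma~\ref{lem:calc}(e), its moments of degree at most
$2\ell$ are integrals of functions bounded by $\Lambda$ against the probability
density $\nu*\phi_2=f*\phi$. Hence $[1]_{\Gamma\nu}\le\Lambda$. Apply
Theorem~\ref{thm:cs} to $\Gamma\nu$ and $g/\Gamma$, bounding $1/\Gamma$ by
Lemma~\ref{lem:calc}(b). For smooth $g$ supported in $B(0,R)$, we obtain
\begin{align}
|\nu(qg)|&\le\Lambda e^{O(R^2)}\|g\|
\Big([q]_{\Gamma\nu}+\sqrt{[q^2]_{\Gamma\nu}}\Big),\label{eq:cs}\\
|\nu(g)|&\le\Lambda e^{O(R^2)}\|g\|.\label{eq:apriori}
\end{align}
The second bound has a local version, which takes the place of the missing
latent variable.

\begin{lemma}\label{lem:mass}
For $p\in\R^d$, let $\pi(p)=\int\min\{(\nu*\phi_2)(y),\phi_2(y-p)\}\,dy$. Every
smooth $g$ supported in $B(p,1)$ satisfies $|\nu(g)|\le\Lambda\,\pi(p)\|g\|$.
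\end{lemma}

\begin{proof}
We may take $p=0$. Let $A=\{\nu*\phi_2\le2\phi_2\}$ and
$\psi(\mu)=\Pr[\mu+\sqrt2Z\in A]$. Markov's inequality gives $\psi(0)\ge1/2$.
For $|\mu|\le1$, the total variation distance between $\mathcal N(\mu,2I)$ and
$\mathcal N(0,2I)$ is at most $1/(2\sqrt\pi)<0.3$, so $\psi\ge1/5$ on $B(0,1)$.
Parts (a), (b) and (c) of Lemma~\ref{lem:calc} now give
$\|g/(\psi\Gamma)\|\le\Lambda\|g\|$. By~\eqref{eq:views} with two views, for
$|\beta|\le2\ell$,
\[
|\nu(\mu^\beta\psi\Gamma)|
=\big|\E[\mathbf 1_A(y^{(1)})\Gamma_{2,\beta}(y^{(2)})]\big|
\le\Lambda\int_A\nu*\phi_2\le2\Lambda\,\pi(0).
\]
Apply Theorem~\ref{thm:cs} to the measure $\psi\Gamma\nu$, with $q=1$ and the
test function $g/(\psi\Gamma)$.
\end{proof}

Both~\eqref{eq:apriori} and Lemma~\ref{lem:mass} extend to Hilbert-valued $g$,
by taking inner products with unit vectors.

\section{Negative Mixtures and Tensor Trains}\label{sec:tt}

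Given a center $c$, we look for a small space that nearly contains the moments,
of all orders, of every smooth piece of $\nu$ near $c$.
Algorithm~\ref{alg:local} builds it one coordinate at a time. In the algorithm,
$V_{a,j}$ and $C_{a,j}$ are spaces of arrays that are homogeneous of degree $j$
in the first $a$ variables, and $\mathbf e_i$ is the unit array of exponent $i$
in one variable. When an array in some of the variables is paired with $\kappa$
or $K$, these are taken in the same variables.

\begin{algorithm}[h]
\caption{Local moment subspace}\label{alg:local}
\begin{algorithmic}
\STATE {\bfseries Input:} samples of $f$, a center $c$, a degree $n$, a
threshold $\tau\ge1$, a precision $\zeta\le1$
\STATE Translate the samples so that $c=0$; set $V_{0,0}=\R$ and $V_{0,j}=0$
for $j\ge1$
\FOR{$a=1,\dots,d$ and $j=0,\dots,n$}
\STATE $C_{a,j}\leftarrow\bigoplus_{i\le j}V_{a-1,j-i}\otimes\mathbf e_i$
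\STATE Let $u(y)$ be the orthogonal projection of $K(y)$ on $C_{a,j}$, and let
$\tilde u=u\,\mathbf 1_{|u|\le\tau}$
\STATE Using three views, estimate within $\zeta$ in Frobenius norm the tensor
\[
T=\E\big[\tilde u(y^{(1)})\otimes(1,\tilde u(y^{(2)}))\otimes
(\Gamma_{3,\beta}(y^{(3)}))_{|\beta|\le2\ell}\big]
\]
\STATE Unfold the estimate into a matrix whose rows correspond to the first
factor
\STATE $V_{a,j}\leftarrow$ span of its $k$ leading left singular vectors (all of
$C_{a,j}$ if $\dim C_{a,j}\le k$)
\ENDFOR
\RETURN $V=\bigoplus_{j\le n}V_{d,j}$
\end{algorithmic}
\end{algorithm}

No array is stored in full. The orthonormal basis of each $V_{a,j}$ is recorded
through its coordinates in the product basis of $C_{a,j}$, a space of dimension
at most $D=k(n+1)$. These coordinates form matrices $A_a[i]$ of size at most
$D\times D$, and the basis $\mathcal B$ of $V$ is the tensor train
$(b_\alpha)_{b\in\mathcal B}=A_1[\alpha_1]\cdots A_d[\alpha_d]$. For any
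univariate functions $p_0,\dots,p_n$,
\begin{equation}\label{eq:tt}
\Big(\sum_\alpha b_\alpha\prod_ap_{\alpha_a}(x_a)\Big)_{b\in\mathcal B}
=\prod_{a=1}^d\Big(\sum_{i=0}^np_i(x_a)A_a[i]\Big).
\end{equation}
The same recursion computes the coordinates of $u(y)$. Note that $V$ contains
the array of degree $0$.

\begin{theorem}\label{thm:local}
Let $f=\nu*\phi\in\M(d,k,\ell)$, $c\in\R^d$, $R\ge1$, $0<\eta<1$ and
$H=\Lambda ke^{R^2}/\eta$. With suitable parameters, among which $n=O(\log H)$,
Algorithm~\ref{alg:local} uses $H^{O(1)}$ samples and operations. It returns a
graded space $V$ of dimension at most $k(n+1)$. With probability at least
$1-\eta$, every smooth real $g$ supported in $B(c,R)$ satisfies
\[
\mathrm{dist}\big(\nu(g\,\kappa(\mu-c)),\,V\big)\le\eta\|g\|.
\]
\end{theorem}

\begin{proof}
Let $c=0$. By~\eqref{eq:kappa} and~\eqref{eq:apriori}, we can choose
$n=O(\log H)$ such that $|\nu(g\kappa^{>n})|\le\eta\|g\|/2$ for all these $g$.
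We will take $\tau$ and $1/\zeta$ to be $H^{O(1)}$. Each tensor $T$ has at most
$\Lambda D^2$ entries, and each entry is the mean of a variable bounded by
$\Lambda\tau^2$. By Hoeffding's inequality, empirical means over $H^{O(1)}$
samples achieve all the required accuracies with probability $1-\eta$. Assume
that they do.

\emph{Discarded directions.} Fix $a,j$ and let
$\bar u(\mu)=\E\,\tilde u(\mu+\sqrt3Z)$. By~\eqref{eq:views},
\[
T=\sum_{i=1}^kw_i\Gamma(\mu_i)\;\bar u(\mu_i)\otimes(1,\bar u(\mu_i))
\otimes(\mu_i^\beta)_{|\beta|\le2\ell}.
\]
Its unfolding has rank at most $k$, so the $(k+1)$-th singular value of the
estimate is at most $\zeta$. Let $z\in C_{a,j}$ be a unit vector orthogonal to
$V_{a,j}$. The contraction of $T$ with $z$ in the first factor then has norm at
most $2\zeta$. Put $q=\langle z,\bar u\rangle$. Contracting the second factor
with $(1,0)$ and with $(0,z)$ gives $[q]_{\Gamma\nu}\le2\zeta$ and
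$[q^2]_{\Gamma\nu}\le2\zeta$. By~\eqref{eq:cs},
\begin{equation}\label{eq:q}
|\nu(qg)|\le\Lambda e^{O(R^2)}\sqrt\zeta\,\|g\|.
\end{equation}

\emph{Truncation.} Under $\mathcal N(0,3I)$, each coordinate of $u$ is a
polynomial of degree at most $n$ with second moment at most $3^n$. By
hypercontractivity its eighth moment is at most $21^{4n}$. The likelihood ratio
of $\mathcal N(\mu,3I)$ has second moment $e^{|\mu|^2/3}$. So for $|\mu|\le R$,
the Cauchy--Schwarz inequality gives
\[
\E|u(\mu+\sqrt3Z)|^4\le H_1:=D^2\,21^{2n}e^{R^2}=H^{O(1)}.
\]
It follows that $\E|(u-\tilde u)(\mu+\sqrt3Z)|^2\le H_1/\tau^2$. Since
$\langle z,u\rangle$ has mean $\langle z,\kappa(\mu)\rangle$,
Lemma~\ref{lem:calc}(a) gives
$\|q-\langle z,\kappa\rangle\|_{B(0,R)}\le\Lambda\sqrt{H_1}/\tau$. Together
with~\eqref{eq:apriori} and~\eqref{eq:q}, this shows that every smooth $g$
supported in $B(0,R)$ satisfies
\begin{equation}\label{eq:discard}
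|\nu(\langle z,\kappa\rangle g)|\le\eta_1\|g\|,\qquad
\eta_1=\Lambda e^{O(R^2)}\big(\sqrt\zeta+\sqrt{H_1}/\tau\big).
\end{equation}
For atoms outside the ball, truncation may change $\bar u$ completely. This is
harmless because~\eqref{eq:cs} holds for an arbitrary function $q$.

\emph{Summing the errors.} Let $E_{a,m}$ be the space of arrays of degree at
most $m$ in the variables $a+1,\dots,d$, and let
$W_a=\bigoplus_jV_{a,j}\otimes E_{a,n-j}$. Then $W_0$ consists of all arrays of
degree at most $n$, $W_d=V$, and $W_{a-1}=\bigoplus_jC_{a,j}\otimes E_{a,n-j}$.
Therefore $W_0$ is the orthogonal sum of $V$ and of at most $d(n+1)D$ spaces
$z\otimes E_{a,n-j}$, each with $z$ as above. For a unit vector
$z'\in E_{a,n-j}$, apply~\eqref{eq:discard} to $g\langle z',\kappa\rangle$ and
use~\eqref{eq:kappa}:
\[
|\langle z\otimes z',\nu(g\kappa)\rangle|
=|\nu(\langle z,\kappa\rangle\langle z',\kappa\rangle g)|
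\le\eta_1\Lambda e^{O(R^2)}\|g\|.
\]
This bounds the norm of the projection of $\nu(g\kappa)$ on
$z\otimes E_{a,n-j}$. The sum of these norms is at most $\eta\|g\|/2$ when
$\tau$ and $1/\zeta$ are large enough powers of $H$.
\end{proof}

\section{Learning Negative Mixtures of Gaussians}\label{sec:learn}

Theorem~\ref{thm:local} costs $e^{O(R^2)}$, whereas an observation typically
lies at distance about $\sqrt d$ from the means. We first find better centers,
and then fit $f$ in the span of the local spaces.

\subsection{Finding centers}

For a probability density $G$, define a randomized map $\mathrm{Den}_G$ as
follows. Given $y$, draw $t$ uniformly in $[1,2]$, put $y'=y+\sqrt tZ$, and
return
\[
\mathrm{Den}_G(y)=y'+(2+t)\,\nabla\log(G*\phi_{1+t})(y').
\]
The next lemma, proved in Appendix~\ref{app:den}, shows that $G$ need not be a
good estimate of anything. A small overlap with the right Gaussian is enough.

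\begin{lemma}\label{lem:den}
Let $G$ and $P$ be probability densities with finite second moments. Suppose
that $\int\min\{G,\phi(\cdot-p)\}\ge e^{-\lambda}$ and
$P\le e^\lambda\phi_2(\cdot-p)$. If $y\sim P$, then
$\E|\mathrm{Den}_G(y)-p|^2\le512\lambda$.
\end{lemma}

Fix $0<\delta<1$. Call $\mu_i$ \emph{visible} if $\nu(g)\ge\delta$ for some
smooth $g$ supported in $B(\mu_i,1)$ with $\|g\|\le1$. Let $\Lambda_0\ge40$ be a
fixed, sufficiently large instance of $\Lambda$, let $C_1$ be a sufficiently
large absolute constant, and set
\[
L=\log\frac{\Lambda_0k}{\delta},\quad
N=\Big\lceil\frac{\Lambda_0L}{\delta}\Big\rceil,\quad
R=C_1\sqrt L,\quad\eta=e^{-4L},\quad J=\lceil\log_2\sqrt d\,\rceil.
\]
For $s\ge1$, let $\nu_s$ be the image of $\nu$ under $\mu\mapsto\mu/s$. If
$x\sim f$, then $(x+\sqrt{s^2-1}\,Z)/s$ has density $\nu_s*\phi$. So this
density belongs to $\M(d,k,\ell)$, and we can sample from it and from
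$\nu_s*\phi_2$. In Algorithm~\ref{alg:main}, every call to
Algorithm~\ref{alg:local} is tuned for radius $R+1$ and accuracy $\eta$.

\begin{algorithm}[h]
\caption{Negative mixture density estimation}\label{alg:main}
\begin{algorithmic}
\STATE $\mathcal C\leftarrow$ the list of the points $2^{-J}y$, for $N$ samples
$y$ of $\nu*\phi_2$
\FOR{$s=2^J,2^{J-1},\dots,2$}
\STATE For each $c\in\mathcal C$, run Algorithm~\ref{alg:local} on $\nu_s*\phi$
to get $V_c$, with orthonormal basis $\mathcal B_c$
\STATE $\xi_{c,b}(x)\leftarrow\sqrt{\phi(x-c)}\sum_\alpha b_\alpha
h_\alpha(x-c)$ for $b\in\mathcal B_c$
\STATE $G\leftarrow\frac1N\sum_{c\in\mathcal C}\frac1{|\mathcal B_c|}
\sum_{b\in\mathcal B_c}\xi_{c,b}^2$
\STATE $\mathcal C\leftarrow$ the list of the points $2\,\mathrm{Den}_G(y)$, for
$N$ samples $y$ of $\nu_s*\phi_2$
\ENDFOR
\STATE For each $c\in\mathcal C$, run Algorithm~\ref{alg:local} on $f$ to get
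$V_c$, with orthonormal basis $\mathcal B_c$
\STATE $v_{c,b}(x)\leftarrow\phi(x-c)\sum_\alpha b_\alpha h_\alpha(x-c)$ for
$b\in\mathcal B_c$
\RETURN the linear combination $\hat f$ of the $v_{c,b}$ given by
Lemma~\ref{lem:fit} below
\end{algorithmic}
\end{algorithm}

For fixed $c$ the functions $\xi_{c,b}$ are orthonormal in $L^2(\R^d)$, so $G$
is a probability density. By~\eqref{eq:tt}, the row vector $(\xi_{c,b}(x))_b$ is
a product $\prod_aF_a(x_a)$ of matrices. Its Kronecker square is
$\prod_aF_a(x_a)\otimes F_a(x_a)$, and each entry of a factor is a univariate
polynomial times a Gaussian. Convolution with $\phi_{1+t}$ acts on the factors
separately and in closed form. Hence $\mathrm{Den}_G$ is computable in time
$\mathrm{poly}(N,d,k,n)$.

\begin{proposition}\label{prop:centers}
With probability at least $0.95$, all calls to Algorithm~\ref{alg:local}
succeed, and every visible mean is within distance $R$ of a point of the final
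list $\mathcal C$.
\end{proposition}

\begin{proof}
Let $\mu_i$ be visible, with test function $g$. We show by induction that the
list used at scale $s$ has a point within $R$ of $p=\mu_i/s$. The final list
corresponds to $s=1$.

Since $1\le s\le2\sqrt d$, the function $g_s(\mu)=g(s\mu)$ is supported in
$B(p,1)$ and satisfies $\|g_s\|\le\Lambda$ and $\nu_s(g_s)\ge\delta$.
Lemma~\ref{lem:mass}, applied to $\nu_s$, gives
$\pi(p)\ge\delta/\Lambda\ge8\delta/\Lambda_0$. Thus a sample of $\nu_s*\phi_2$
is drawn, with probability at least $8\delta/\Lambda_0$, from the density
\[
P=\min\{\nu_s*\phi_2,\phi_2(\cdot-p)\}/\pi(p)\le e^L\phi_2(\cdot-p).
\]
In particular, an event that has probability at least $1/2$ when $y\sim P$
occurs for at least one of $N$ samples, except with probability $e^{-4L}$.

\emph{The first list.} Take $s=1$ in the definition of $P$. By Talagrand's
inequality (Appendix~\ref{app:den}),
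$\E_P|y-\mu_i|^2\le(\sqrt{2d}+2\sqrt L)^2$. So $2^{-J}|y-\mu_i|\le R$ with
probability at least $1/2$ under $P$.

\emph{From scale $s$ to scale $s/2$.} Let $c\in\mathcal C$ be within $R$ of $p$.
Write $\sigma_\mu=\sqrt{\phi(\cdot-\mu)}\in L^2(\R^d)$. A direct computation
gives $\langle\sigma_\mu,\sigma_p\rangle=e^{-|\mu-p|^2/8}$, and Plancherel's
theorem gives $\|\partial_\mu^\beta\sigma_\mu\|_{L^2}\le\sqrt{\beta!}$. Define
\[
\Phi=\nu_s\big(g_s\,e^{|\mu-p|^2/8}\,\sigma_\mu\big).
\]
Then $\langle\Phi,\sigma_p\rangle=\nu_s(g_s)\ge\delta$, and
$\|\Phi\|_{L^2}\le\Lambda$ by Lemma~\ref{lem:mass}. By~\eqref{eq:herm2}, the
coefficients of $\Phi$ in the orthonormal basis
$\sqrt{\phi(\cdot-c)}\,h_\alpha(\cdot-c)$ are
\[
2^{-|\alpha|}\,\nu_s\big(g'\kappa_\alpha(\mu-c)\big),\qquad
g'=g_s\,e^{|\mu-p|^2/8}e^{-|\mu-c|^2/8}.
\]
Here $g'$ is supported in $B(c,R+1)$, and $\|g'\|\le\Lambda$ because the
derivatives of the last factor are bounded uniformly on $\R^d$. Multiplication
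by $2^{-|\alpha|}$ is a contraction that preserves the graded space $V_c$.
Theorem~\ref{thm:local} therefore gives a combination $\Phi'$ of the $\xi_{c,b}$
with $\|\Phi-\Phi'\|_{L^2}\le\Lambda\eta\le\delta/2$. Pointwise,
$\Phi'^2\le\|\Phi'\|_{L^2}^2\sum_b\xi_{c,b}^2\le\Lambda NDG$, where $D=k(n+1)$.
Hence
\[
\delta/2\le\langle\Phi',\sigma_p\rangle
\le\sqrt{\Lambda ND}\int\sqrt{G\,\phi(\cdot-p)}.
\]
Any two densities satisfy
$\int\min\{G,G'\}\ge\frac12(\int\sqrt{GG'})^2$, so
$\int\min\{G,\phi(\cdot-p)\}\ge\delta^2/(\Lambda ND)$.

The radius $R$ enters this bound only through $n=O(R^2+L)$. Thus
Lemma~\ref{lem:den} applies with $\lambda=O(L+\log R)$, where the constant does
not depend on $C_1$. For $C_1$ large enough, $1024\lambda\le R^2/4$. By Markov's
inequality, $|2\,\mathrm{Den}_G(y)-2p|\le R$ with probability at least $1/2$
when $y\sim P$. This completes the induction.

We have $N\le e^{2L}$ and $k(J+1)\le e^L$. The total failure probability is at
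most $N(J+1)\eta+k(J+1)e^{-4L}\le2e^{-L}\le0.05$.
\end{proof}

\subsection{Fitting the density}

The invisible means leave a residual of size about $\delta$. A direct Hermite
projection could amplify it by $e^{O(R^2)}$, which is a large power of
$1/\delta$. The following lemma, proved in Appendix~\ref{app:fit}, loses only
the square root of the number of functions.

\begin{lemma}\label{lem:fit}
Let $v:\R^d\to\R^m\setminus\{0\}$ be a function that can be evaluated, and let
$\omega_0$ be a probability density that can be evaluated and sampled. Suppose
that $\int|v|^2/\omega_0\le A^2$ for a known $A\ge1$. Let
$f=\langle\theta,v\rangle+r$ be a probability density with $|\theta|\le A$, and
let $0<\eps<1$. With $\mathrm{poly}(m,A,1/\eps)$ samples, evaluations and
operations, one can compute $\hat\theta$ such that, with probability at least
$0.95$,
\[
\|\langle\hat\theta,v\rangle-f\|_{L^1}\le3\sqrt m\,\|r\|_{L^1}+\eps/2.
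\]
\end{lemma}

Combining these results gives the main theorem.

\begin{theorem}\label{thm:main}
Let $f\in\M(d,k,\ell)$ and $0<\eps<1$. For a suitable $\delta$, depending only
on $d,k,\ell,\eps$, Algorithm~\ref{alg:main} uses
\[
(2d(\ell+1))^{O(\ell+1)}\,(k/\eps)^{O(1)}
\]
samples and operations. It returns a function $\hat f$ that can be evaluated
within the same bound, and $\|\hat f-f\|_{L^1}\le\eps$ with probability at least
$0.9$.
\end{theorem}

\begin{proof}
Assume the event of Proposition~\ref{prop:centers}. With the functions of
Lemma~\ref{lem:calc}(d), write $f=\sum_if_i$, where $f_i=(\chi_i\nu)*\phi$.

Suppose that $\mu_i$ is not visible. For any measurable $\psi$ with
$|\psi|\le1$, Lemma~\ref{lem:calc}(a) gives
$\int\psi f_i=\nu(\chi_i\cdot(\psi*\phi))\le\delta\|\chi_i\cdot(\psi*\phi)\|
\le\Lambda\delta$. Hence $\|f_i\|_{L^1}\le\Lambda\delta$.

Suppose that $\mu_i$ is visible, and let $c\in\mathcal C$ be within $R$ of it.
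The map $b\mapsto\phi(\cdot-c)\sum_\alpha b_\alpha h_\alpha(\cdot-c)$ is a
contraction from arrays to $L^1$. By~\eqref{eq:herm1}, it sends
$\nu(\chi_i\kappa(\mu-c))$ to $f_i$. This array has norm $e^{O(L)}$
by~\eqref{eq:kappa} and~\eqref{eq:apriori}, and it is within
$\Lambda\eta\le\Lambda\delta$ of $V_c$ by Theorem~\ref{thm:local}.

Let $v$ be the vector of all the functions $v_{c,b}$. It never vanishes, since
$\pm\phi(\cdot-c)$ is one of its coordinates. We have shown that
$f=\langle\theta,v\rangle+r$ with $|\theta|\le e^{O(L)}$ and
$\|r\|_{L^1}\le\Lambda k\delta$. The dimension of $v$ is
$m\le Nk(n+1)\le\Lambda kL^2/\delta$. The density
$\omega_0=\frac1N\sum_c\phi(\cdot-c)$ satisfies $\int|v|^2/\omega_0\le Nm$. So
Lemma~\ref{lem:fit} applies with $A=e^{O(L)}$. Since
$L\le4(\Lambda_0k/\delta)^{1/4}$,
\[
3\sqrt m\,\|r\|_{L^1}\le\Lambda k^{3/2}L\sqrt\delta\le\Lambda k^2\delta^{1/4}.
\]
This is at most $\eps/2$ for $\delta=(\eps/(2\Lambda k^2))^4$. The total cost is
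$e^{O(L)}$, which is the stated bound.
\end{proof}

The normalized positive part of $\hat f$ is a probability density within total
variation distance $\eps$ of $f$. By~\eqref{eq:tt}, $\hat f$ has the form
$\iota^\top M_1(x_1)\cdots M_d(x_d)\tau$. It is thus a linear representation of
the kind considered in~\cite{RD14}, with real numbers as letters.

\subsection{The number of samples}

For bounded means, Theorem~\ref{thm:cs} also reduces the dimension from $d$ to
$k$ using moments of order only $2\ell+2$. We estimate them through a square
unfolding, as in~\cite{MR14}, with the estimator of Minsker~\cite{Minsker}. Let
$Y_1,\dots,Y_n$ be independent copies of a symmetric $D\times D$ random matrix
$Y$ with $\|\E Y^2\|_{\mathrm{op}}\le\sigma^2$. Let
$\Psi(t)=\mathrm{sign}(t)\log(1+|t|+t^2/2)$ act on eigenvalues. His result
states that $\frac{\sigma^2}{n\zeta}\sum_j\Psi(\zeta Y_j/\sigma^2)$ is within
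$\zeta$ of $\E Y$ in operator norm, except with probability
$2D\exp(-n\zeta^2/(2\sigma^2))$.

\begin{theorem}\label{thm:samples}
Suppose that the means of $f\in\M(d,k,\ell)$ lie in $B(0,\rho)$, for a known
$\rho\ge1$. Then $f$ can be learned to $L^1$ error $\eps$, with probability at
least $0.8$, from
\[
d^{\ell+1}\log(2d)\,(2k\rho)^{O(\ell+1)}\,\eps^{-O(1)}
\]
samples, in time polynomial in this bound.
\end{theorem}

\begin{proof}
If $d\le k$, apply Theorem~\ref{thm:main}. Otherwise, let $U$ be a
$k$-dimensional subspace containing the means; it is used only in the analysis.
In this proof, $\|\cdot\|$ and $[\cdot]_\nu$ refer to orthonormal coordinates on
$U$, and $\Lambda'$ denotes quantities of the form $(2k\rho)^{O(\ell+1)}$. The
marginal of $f$ on $U$ belongs to $\M(k,k,\ell)$. Applying Lemma~\ref{lem:mass}
in $U$ to each $\chi_ig$ gives
\begin{equation}\label{eq:U}
|\nu(g)|\le\Lambda'\|g\|_{B(0,\rho+1)}\quad\text{for every smooth $g$ on $U$.}
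\end{equation}

\emph{Estimating the moments.} Let $m=\ell+1$ and form $2m$ views. Let $X$ be
the tensor product of the vectors $(1,y^{(j)})$ for $j\le m$, and let $X'$ be
the product for $j>m$. By~\eqref{eq:views}, the matrix
$Y=\frac12(XX'^\top+X'X^\top)$ has mean
\[
T=\sum_iw_i\,(1,\mu_i)^{\otimes m}\big((1,\mu_i)^{\otimes m}\big)^\top,
\]
which has rank at most $k$. Moreover
$Y^2\preceq\frac12(|X'|^2XX^\top+|X|^2X'X'^\top)$. For a unit vector $z$ we have
$\E[|X'|^2\langle z,X\rangle^2]=\nu(F_z)$, where
\[
F_z(\mu)=(1+\mu^\top\mu+2md)^m\;
z^\top\big((1,\mu)(1,\mu)^\top+2m\,\mathrm{diag}(0,I)\big)^{\otimes m}z.
\]
This polynomial is bounded by $\Lambda'd^m$ on the complex ball of radius
$\rho+2$. Lemma~\ref{lem:calc}(b), used in $U$, and~\eqref{eq:U} give
$\|\E Y^2\|_{\mathrm{op}}\le\Lambda'd^m$. So $\Lambda'd^m\log(2d)/\zeta^2$
samples estimate $T$ within $\zeta$ in operator norm, with probability $0.9$.
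The best rank-$k$ approximation of the estimate is then within
$\zeta'=2\sqrt{2k}\,\zeta$ of $T$ in Frobenius norm. We will take $\zeta'\le1$.

\emph{Reducing the dimension.} Unfold this approximation along its first tensor
factor and delete the row of the constant coordinate. The result is within
$\zeta'$ of $\sum_iw_i\mu_i((1,\mu_i)^{\otimes(2\ell+1)})^\top$, a matrix of
rank at most $k$. Let $W$ be the span of its $k$ leading left singular vectors,
and let $\Pi$ be the orthogonal projection on $W$. Let $z\perp W$ be a unit
vector and $q(\mu)=\langle z,\mu\rangle$. As in Theorem~\ref{thm:local},
$|\nu(q\,(1,\mu)^{\otimes(2\ell+1)})|\le2\zeta'$. Thus $[q]_\nu$ and $[q^2]_\nu$
are at most $2\zeta'$, while $[1]_\nu\le\Lambda'$ by~\eqref{eq:U}. Applying
Theorem~\ref{thm:cs} in $U$ to each $\chi_ig$ gives
\begin{equation}\label{eq:lin}
|\nu(\langle z,\mu\rangle g)|\le\Lambda'\sqrt{\zeta'}\,\|g\|
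\quad\text{for every smooth $g$ on $U$.}
\end{equation}

Let $f'=\sum_iw_i\phi(\cdot-\Pi\mu_i)$. For $|\psi|\le1$, put $F=\psi*\phi$.
Then $\int\psi(f-f')=\nu(F(\mu)-F(\Pi\mu))$. For $\mu\in U$,
\[
F(\mu)-F(\Pi\mu)=\sum_z\langle z,\mu\rangle g_z(\mu),\qquad
g_z(\mu)=\int_0^1\partial_zF(\Pi\mu+t(\mu-\Pi\mu))\,dt,
\]
where $z$ runs over an orthonormal basis of $(I-\Pi)U$. Derivatives of $F$ of
order $j$ along unit vectors are at most $\sqrt{j!}$, by the argument of
Lemma~\ref{lem:calc}(a). So $\|g_z\|\le\Lambda'$, and~\eqref{eq:lin} gives
$\|f-f'\|_{L^1}\le\Lambda'\sqrt{\zeta'}$. This is at most $\eps/2$ for
$\zeta=\eps^2/\Lambda'$.

Finally, $f'$ is the product of the marginal of $f$ on $W$ and the standard
Gaussian on $W^\perp$. That marginal belongs to $\M(k,k,\ell)$, and
Theorem~\ref{thm:main} learns it to error $\eps/2$ from projected samples.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

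\subsection{Statistical queries}

A \emph{statistical query} algorithm with tolerance $\tau$ submits functions
$\psi:\R^d\to[-1,1]$ and receives numbers within $\tau$ of $\int\psi f$. This
models access to averages over about $\tau^{-2}$ samples. We use the hidden
direction construction of~\cite{DKS17} and the correlation argument
of~\cite{FGRVX}. The point is that $\ell$ negative weights can hide $2\ell+1$
moments.

\begin{theorem}\label{thm:sq}
For every $\ell\ge0$ there is $\eps_\ell>0$ such that the following holds for
every $0<\gamma<1$ and all sufficiently large $d$. Suppose that a statistical
query algorithm with tolerance $\tau=d^{-(1-\gamma)(\ell+1)/2}$ learns every
$f\in\M(d,2\ell+2,\ell)$ with means in $B(0,1)$ to $L^1$ error $\eps_\ell$, with
probability at least $2/3$. Then it makes at least $\exp(d^\gamma/6)$ queries.
\end{theorem}

\begin{proof}
Let $m=2\ell+2$ and, on the real line,
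\[
\nu=\delta_0+\frac1m\sum_{j=0}^m(-1)^j\binom mj\delta_{(j-1)h}.
\]
The term $j=1$ cancels $\delta_0$, which leaves $m$ atoms, $\ell$ of them
negative. The sum is a finite difference of order $m$. So $\nu$ has mass one,
its moments of orders $1,\dots,m-1$ vanish, and its moment of order $m$ does
not.

Let $A=\nu*\phi$. With $u=e^{hx}$, the function $uA(x)/\phi(x)$ is a polynomial
of degree $m$ in $u$. As $h\to0$, its coefficients tend to those of
$u+(1-u)^m/m$. On $[0,\infty)$ this limit is at least a positive multiple of
$(1+u)^m$, so $A>0$ for small $h$. Also $A/\phi\to1$ in $L^2(\phi)$. Fix
$0<h\le1/m$ such that $A>0$ and $\|A/\phi-1\|_{L^2(\phi)}^2\le1/2$. Let
$\eps_\ell=\|A-\phi\|_{L^1}/3>0$.

For a unit vector $v$, let $f_v$ have law $A$ along $v$ and be independently
standard Gaussian on $v^\perp$. It belongs to the class in the statement. Put
$F_v=f_v/\phi-1$. By~\eqref{eq:herm1},
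$F_v=\sum_{j\ge m}a_jh_j(\langle v,\cdot\rangle)$ with $\sum_ja_j^2\le1/2$.
Hence, in $L^2(\phi)$,
\[
|\langle F_v,F_{v'}\rangle|=\Big|\sum_{j\ge m}a_j^2\langle v,v'\rangle^j\Big|
\le\tfrac12|\langle v,v'\rangle|^m.
\]
Two random unit vectors satisfy $|\langle v,v'\rangle|\le d^{-(1-\gamma)/2}$
except with probability $2\exp(-d^\gamma/2)$. So there is a set $S$ of
$\lfloor\exp(d^\gamma/5)\rfloor$ unit vectors such that
$|\langle F_v,F_{v'}\rangle|\le\tau^2/2$ for all distinct $v,v'\in S$.

Say that a query $\psi$ detects $v$ if $|\int\psi(f_v-\phi)|>\tau$. If it
detects $t$ elements of $S$, then for suitable signs
\[
t^2\tau^2\le\Big\|\sum_{v\text{ detected}}\pm F_v\Big\|_{L^2(\phi)}^2
\le t/2+t^2\tau^2/2,
\]
so $t\le\tau^{-2}\le d^{\ell+1}$.

Let the oracle answer $\int\psi\phi$ whenever this is allowed. Fix the
randomness of the algorithm, and consider the run in which all of its at most $n$
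queries are answered in this way. Let $\hat f$ be the output. If no query
detects $v$, this is also the run on $f_v$. If moreover
$\|\hat f-f_v\|_{L^1}\le\eps_\ell$, then $\psi=\mathrm{sign}(\hat f-\phi)$
satisfies
$\int\psi(f_v-\phi)\ge\|\hat f-\phi\|_{L^1}-\eps_\ell\ge\eps_\ell>\tau$, so it
detects $v$. The algorithm therefore succeeds on at most $(n+1)d^{\ell+1}$
elements of $S$. Averaging over its randomness gives
$(n+1)d^{\ell+1}\ge2|S|/3$.
\end{proof}

\subsection{Unrestricted negative weights}

In the \emph{continuous LWE} problem with parameters $\beta,\gamma$, one
receives pairs $(x,z)$ with $x\sim\mathcal N(0,I)$. The task is to decide
whether $z$ is independent of $x$ and uniform modulo $2\pi$, or whether
$z=\omega\langle v,x\rangle+\xi$ modulo $2\pi$. Here $v$ is a hidden random unit
vector, $\omega=\sqrt{2\pi}\,\gamma$ and $\xi\sim\mathcal N(0,2\pi\beta^2)$.
Take $\beta=1/10$ and $\gamma=2\sqrt d$. Bruna, Regev, Song and
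Tang~\cite{BRST} proved that a polynomial-time algorithm for this problem yields
polynomial-time quantum algorithms approximating the worst-case lattice problems
GapSVP and SIVP within polynomial factors.

\begin{theorem}\label{thm:clwe}
Suppose that $\M(d,k,k)$ can be learned to $L^1$ error $1/20$, with probability
$2/3$, in time $\mathrm{poly}(d,k)$, with an output that can be evaluated in
polynomial time. Then this continuous LWE problem can be solved in polynomial
time.
\end{theorem}

\begin{proof}
Keep each $x$ with probability $(1+\cos z)/2$. In the uniform case, the kept
points have density $\phi$. In the other case, their density $f$ is proportional
to $\phi(x)(1+a\cos\omega t)$, where $t=\langle v,x\rangle$ and
$a=e^{-\pi\beta^2}>0.96$. For large $d$,
$\|f-\phi\|_{L^1}\ge a\,\E_\phi\cos^2\omega t-o(1)>0.4$.

Write $1+a\cos\omega t=1-a+2a\cos^2(\omega t/2)$. The squared moduli of the
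Hermite coefficients of $e^{i\omega t/2}$ form the Poisson law of mean
$\omega^2/4=2\pi d$. So the Hermite truncation $P$ of $\cos(\omega t/2)$ at
degree $20d$ has squared $L^2(\phi)$ error at most
$2^{-20d}e^{2\pi d}\le e^{-7d}$. As $h\to0$, $P((e^{ht}-1)/h)$ tends to $P(t)$
in $L^2(\phi)$. The function
\[
\phi(x)\big(1-a+2aP((e^{ht}-1)/h)^2\big)
\]
is positive and is a linear combination of the $\phi(x-jhv)$, $0\le j\le40d$.
For small $h$, its normalization is a member of $\M(d,40d+1,40d+1)$ within
$O(e^{-d})$ of $f$ in $L^1$. Polynomially many samples distinguish the two with
only negligible advantage.

Run the learner on the kept points, and estimate
$\int\min\{\max(\hat f,0),\phi\}$ by sampling from $\phi$. When the learner
succeeds, this integral is at least $0.95$ in the uniform case and at most
$0.85+o(1)$ in the other.
\end{proof}

\section{Conclusion}

For Gaussians with a known common covariance, the difficulty of learning a
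negative mixture depends on how many weights are negative and not on how large
they are. Any fixed number of them can be handled in polynomial time. For
bounded means, each one multiplies the sample size by $d$, and efficient
statistical query algorithms cannot avoid this factor.

Several questions remain. Our learner is improper, works in the real-number
model, and has large exponents that we did not try to optimize. The independent
views require a known covariance, so spherical components with different
variances, as in~\cite{RD14}, are not covered. Theorem~\ref{thm:cs} does not
involve Gaussians, and it may apply to other models whose moments have a signed
tensor structure.

\appendix
\section{Proofs and Complements}

\subsection{Proof of Lemma~\ref{lem:calc}}\label{app:calc}

(a) Differentiating the Gaussian kernel gives
$\partial^\beta g(\mu)=s^{-|\beta|/2}\sqrt{\beta!}\,
\E[F(\mu+\sqrt sZ)h_\beta(Z)]$. Apply the Cauchy--Schwarz inequality.

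(b) Cauchy's estimate on polydiscs of radius $d^{-1/2}$ gives
$|\partial^\beta g|\le\beta!\,d^{|\beta|/2}A$ on $B(0,R)$.

(c) Let $j=|\beta|$. By Fa\`a di Bruno's formula, $\partial^\beta(1/g)$ is a sum
over the at most $j^j$ partitions of the $j$ derivatives. A partition into $i$
blocks contributes $\pm i!\,g^{-1-i}$ times a product of $i$ derivatives of $g$
of total order $j$. This is at most $j!A^j/g$ in absolute value.

(d) Split $\bigcup_iB(\mu_i,1/2)$ into disjoint measurable sets
$A_i\subset B(\mu_i,1/2)$. Let $b$ be the probability density proportional to
$e^{-1/(1-t^2)}$ on $(-1,1)$. It satisfies the standard bound
$\|b^{(j)}\|_{L^1}\le C^j(j!)^2$. Let $\chi_i$ be the convolution of
$\mathbf 1_{A_i}$ with $\prod_a2\sqrt d\,b(2\sqrt d\,x_a)$. This kernel is a
probability density supported in $B(0,1/2)$, and its derivatives of order at
most $2\ell$ have $L^1$ norm at most $\Lambda$. The three claims follow.

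(e) Let
$\Gamma_{s,0}(y)=(1-\frac s{6d})^{-d/2}\exp(-\frac{|y|^2}{2(6d-s)})$, so that
$\Gamma_{s,0}*\phi_s=\Gamma$. The prefactor is at most $\sqrt2$, so
$\|\Gamma_{s,0}\|\le\Lambda$. Moreover
\[
\big((\partial^\alpha\Gamma_{s,0})*\phi_s\big)(\mu)=\partial^\alpha\Gamma(\mu)
=(-1)^{|\alpha|}(6d)^{-|\alpha|/2}\sqrt{\alpha!}\;
h_\alpha(\mu/\sqrt{6d})\,\Gamma(\mu).
\]
The monomial $\mu^\beta$ is a combination of the at most $4^\ell$ polynomials
$h_\alpha(\mu/\sqrt{6d})$ with $\alpha\le\beta$, with coefficients bounded by
$\Lambda$. Let $\Gamma_{s,\beta}$ be the corresponding combination of the
$\partial^\alpha\Gamma_{s,0}$.\qed

\subsection{Proof of Lemma~\ref{lem:den}}\label{app:den}

Let $W_2$ be the quadratic Wasserstein distance and $\KL$ the relative entropy.
We use three standard facts about laws $P,P'$ with finite second moments.
\begin{itemize}
\item Talagrand's inequality~\cite{Talagrand}:
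$W_2(P,\mathcal N(p,sI))^2\le2s\,\KL(P\,\|\,\mathcal N(p,sI))$.
\item $\KL(P*\phi\,\|\,P'*\phi)\le W_2(P,P')^2/2$. This is the joint convexity
of $\KL$, applied to an optimal coupling.
\item The relative de Bruijn identity (see~\cite{Verdu}): for $t>0$,
\[
\frac d{dt}\KL(P*\phi_t\,\|\,P'*\phi_t)
=-\frac12\,\E_{P*\phi_t}\Big|\nabla\log\frac{P*\phi_t}{P'*\phi_t}\Big|^2.
\]
\end{itemize}

Take $p=0$, and let $G'$ be the normalization of $\min\{G,\phi\}$. Then
$G\ge e^{-\lambda}G'$ and $G'\le e^\lambda\phi$. Talagrand's inequality gives
$W_2(G'*\phi,\phi_2)\le W_2(G',\phi)\le\sqrt{2\lambda}$ and
$W_2(P,\phi_2)\le2\sqrt\lambda$. Hence $W_2(P,G'*\phi)^2\le12\lambda$, and
\[
\KL(P*\phi\,\|\,G*\phi_2)\le\lambda+\KL(P*\phi\,\|\,G'*\phi_2)\le7\lambda.
\]
Also $\KL(P*\phi\,\|\,\phi_3)\le\lambda$. Integrate the de Bruijn identity over
$t\in[1,2]$, once with $P'=G*\phi$ and once with $P'=\phi_2$. Given $t$, the
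point $y'$ has density $P*\phi_t$, so
\[
\E\Big|\nabla\log\frac{P*\phi_t}{G*\phi_{1+t}}(y')\Big|^2\le14\lambda,\qquad
\E\Big|\nabla\log\frac{P*\phi_t}{\phi_{2+t}}(y')\Big|^2\le2\lambda.
\]
Since $\nabla\log\phi_{2+t}(y')=-y'/(2+t)$, we have
$\mathrm{Den}_G(y)=(2+t)\nabla\log\frac{G*\phi_{1+t}}{\phi_{2+t}}(y')$. Its mean
square is at most $16\cdot2\cdot(14\lambda+2\lambda)=512\lambda$.\qed

\subsection{Proof of Lemma~\ref{lem:fit}}\label{app:fit}

Let $\lambda=\eps^2/(10mA^2)$. For a positive definite matrix $\Sigma$, put
\[
\omega_\Sigma=(v^\top\Sigma^{-1}v)^{1/2},\qquad
S(\Sigma)=\int\frac{vv^\top}{\omega_\Sigma},\qquad
\Theta(\Sigma)=\lambda I+S(\Sigma).
\]
Let $\Delta(\Sigma,\Sigma')$ be the least $t\ge0$ such that
$e^{-t}\Sigma'\preceq\Sigma\preceq e^t\Sigma'$. This is a metric. If
$\Sigma\preceq e^t\Sigma'$, then $\omega_\Sigma\ge e^{-t/2}\omega_{\Sigma'}$,
and so $\Theta(\Sigma)\preceq e^{t/2}\Theta(\Sigma')$. Thus $\Theta$ contracts
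$\Delta$ by a factor $1/2$.

\emph{Computing a weight.} The integrand of $S(\Sigma)$ has Frobenius norm at
most $|v|\,\|\Sigma\|_{\mathrm{op}}^{1/2}$. Hence
$\|S(\Sigma)\|_{\mathrm{op}}\le A\|\Sigma\|_{\mathrm{op}}^{1/2}$, and importance
sampling from $\omega_0$ estimates $S(\Sigma)$ with second moment at most
$A^2\|\Sigma\|_{\mathrm{op}}$ per draw. Let $\Sigma_0=I$, and let $\Sigma_{j+1}$
be $\lambda I$ plus such an estimate of $S(\Sigma_j)$, accurate to $\lambda/10$
in operator norm. By induction, $\lambda I\preceq\Sigma_j\preceq9A^2I$ and
$\Delta(\Sigma_{j+1},\Theta(\Sigma_j))\le0.11$. Therefore
\[
\Delta(\Sigma_{j+2},\Sigma_{j+1})\le0.22+\tfrac12\Delta(\Sigma_{j+1},\Sigma_j).
\]
After $O(\log\log(9A^2/\lambda))$ steps, two consecutive iterates $\Sigma$ and
$\Sigma'$ satisfy $\Delta(\Sigma,\Sigma')\le\log2$. By Chebyshev's inequality,
polynomially many draws make all the estimates accurate with probability $0.99$.

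\emph{The estimator.} Write $\omega=\omega_\Sigma$, $S=S(\Sigma)$ and
$\Sigma'=S+E$, so that $0.9\lambda I\preceq E\preceq1.1\lambda I$. Let
$|y|_*^2=y^\top\Sigma'^{-1}y$. Then $|v/\omega|_*\le\sqrt2$ everywhere, and
$\int\omega=\mathrm{tr}(\Sigma^{-1}S)\le2m$. For every $y\in\R^m$, the
Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:lewis}
\|\langle\Sigma'^{-1}y,v\rangle\|_{L^1}
\le\Big(\int\omega\Big)^{1/2}\big(y^\top\Sigma'^{-1}S\Sigma'^{-1}y\big)^{1/2}
\le\sqrt{2m}\,|y|_*.
\end{equation}
Let $b=\int fv/\omega=S\theta+\int rv/\omega$. Let $\hat b$ be the empirical
mean of $v/\omega$ over $O(m/\eps^2)$ samples of $f$. By Chebyshev's inequality,
$\sqrt{2m}\,|\hat b-b|_*\le\eps/50$ with probability $0.99$. Put
$\hat\theta=\Sigma'^{-1}\hat b$. Then
\[
\Sigma'(\hat\theta-\theta)=(\hat b-b)+\int\frac{rv}\omega-E\theta.
\]
The second term has norm $|\cdot|_*$ at most $\sqrt2\,\|r\|_{L^1}$. Since
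$\Sigma'\succeq E$, the third satisfies
$|E\theta|_*^2\le\theta^\top E\theta\le1.1\lambda A^2$. By~\eqref{eq:lewis},
\[
\|\langle\hat\theta,v\rangle-f\|_{L^1}
\le\|r\|_{L^1}+\frac\eps{50}+2\sqrt m\,\|r\|_{L^1}+\sqrt{0.22}\,\eps
\le3\sqrt m\,\|r\|_{L^1}+\frac\eps2.
\]
This proves the lemma.\qed

\end{document}
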